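# Almost first-order convergence of the exponential penalty path for smooth, strictly feasible linear semi-infinite programs and almost every objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Fang, and Wu proved that the exponential penalty path $w_\mu$ of a linear semi-infinite program is bounded and has optimal cluster points. We obtain rates of convergence without nondegeneracy or second order conditions. Consider a strictly feasible program in $m$ variables, with linearly independent coefficient functions on a box in $\mathbb R^n$ or a more general regular semialgebraic set. We average the error of $w_\mu$ over objectives in a compact subset of the interior of the moment cone. The average is $O(\mu^\theta\log(1/\mu))$, with $\theta=1/2$ for Hölder data, $\theta=\max\{1/2,1-mn/k\}$ for $C^k$ data, and $\theta=1$ for analytic data. For $C^\infty$ data and almost every objective in the cone, the error is therefore $O(\mu^{1-\varepsilon})$ for all $\varepsilon>0$. The analytic bound is sharp. For $m\ge2$ and bounds uniform over bounded sets of $C^k$ data, the necessary loss $1-\theta$ equals $\min\{1,mn/k\}$ up to an absolute factor.

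## 1. Introduction

We study the following linear semi-infinite programming problem.

**Program $(D)$.**
$$\max\ b^Tw\quad\text{s.t.}\quad a(t)^Tw\le c(t)\quad\forall t\in T.\tag{1.1}$$

Here $b,w\in\mathbb R^m$, the set $T\subset\mathbb R^n$ is compact, and $a=(a_1,\dots,a_m)^T$ and $c$ are continuous. Lin, Fang, and Wu [8] replace the constraints by an integral exponential penalty with parameter $\mu>0$. Their main result (Theorem 3.8 and Corollary 3.9 of [8]) gives conditions under which the penalized solutions $w_\mu$ stay in a compact set as $\mu\to0$ and cluster only at optimal solutions. It does not estimate the error of $w_\mu$.

For finitely many constraints, the asymptotics of the path were determined by Cominetti and San Martín [4]. For infinitely many, Auslender, Goberna, and López [2] extended the qualitative theory to convex programs and general penalties under weak assumptions. Xu, Wu, and Ye [10] gave error bounds for the closely related integral entropy smoothing. Their estimates for solutions use second order sufficient conditions.

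The standard way to estimate solutions combines quadratic growth with an error of order $\mu\log(1/\mu)$ in the objective value. Quadratic growth holds for almost every $b$ by Alexandrov's theorem, but the argument gives only the square root of the value error. We know of no earlier result that passes the exponent $1/2$ for general smooth data.

In this paper we show that, under Assumptions (H1)–(H3) below, smoothness alone raises the exponent arbitrarily close to 1, both on average over $b$ and for almost every $b$. The active indices may form an infinite set, the multipliers need not be unique, and the slack may vanish to infinite order.

Section 2 sets up the problem, and section 3 proves the rates. Section 4 gives lower bounds. The examples in section 5 show that strict feasibility and the exclusion of some objectives are both needed. Section 6 collects some remarks.

## 2. Basic ideas

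Let $\lambda$ be Lebesgue measure. For $0<\mu\le1$ put
$$q(t,w)=\frac{a(t)^Tw-c(t)}{\mu}-1,\qquad \Phi_\mu(w)=\mu\int_Te^{q}\,d\lambda,\qquad \ell=\ell(\mu)=\log\frac e\mu .$$
The unconstrained program of [8] is as follows.

**Program $(D_\mu)$.**
$$\max\ b^Tw-\Phi_\mu(w)\quad\text{s.t.}\quad w\in\mathbb R^m.\tag{2.1}$$

Its solution is denoted by $w_\mu(b)$. The optimal values of $(D)$ and $(D_\mu)$ are $v(b)$ and $v_\mu(b)$. Unless stated otherwise, we make three assumptions.

*Assumption* (H1). There are $w^\circ$ and $\sigma>0$ with $a(t)^Tw^\circ\le c(t)-\sigma$ on $T$.

*Assumption* (H2). The functions $a_1,\dots,a_m$ are linearly independent on $T$.

*Assumption* (H3). The set $T$ is semialgebraic, and there are $\gamma,\nu>0$ with $\lambda\{t'\in T:|t'-t|\le r\}\ge\gamma r^\nu$ for all $t\in T$ and $0<r\le1$.

Full-dimensional boxes, balls, polytopes, and their finite unions satisfy (H3). By $C^k$ data we mean restrictions to $T$ of $C^k$ functions on $\mathbb R^n$, where $k\ge1$ is an integer.

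Let $M$ be the interior of the moment cone, that is, of the convex cone generated by $a(T)$. Equivalently,
$$M=\{b:\ b^Td<0\text{ whenever }d\ne0\text{ and }a(t)^Td\le0\text{ on }T\}.\tag{2.2}$$
Given (H3), Assumptions (A1)–(A3) of [8] imply (H1), (H2), and $b\in M$. We do not need the further hypothesis of [8] that some combination of the $a_j$ is positive almost everywhere.

Fix a compact set $B\subset M$. We address three issues.

(i) Boundedness of the path, uniformly for $b\in B$.

(ii) Upper bounds on the remaining length of the path,
$$\Lambda_\mu(b)=\int_0^\mu|\partial_s w_s(b)|\,ds .$$

(iii) The sharpness of these bounds.

The main work is in (ii). The first order condition for $(D_\mu)$ is
$$G(w):=\int_Ta\,e^q\,d\lambda=b.\tag{2.3}$$
We use (2.3) as a change of variables. The mean speed of the path then becomes an integral of Jacobian determinants of exponential integrals. Since determinants are multilinear, we may split these exponential integrals into simpler functions, for which the number of solutions of a system of equations is uniformly bounded.

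Counting solutions to bound an average along a path goes back, for central paths, to Dedieu, Malajovich, and Shub [6]. Treating smooth data through Taylor polynomials on small cubes is Yomdin's method [11].

Below, $C$ denotes constants independent of $\mu$ and of $b\in B$.

## 3. Main results

We begin with issue (i). The next theorem is a uniform version of the known qualitative results [2, 8].

**THEOREM 3.1.** *There is $C_0$ such that, for $b\in B$ and $0<\mu\le1$, Program $(D_\mu)$ has a unique solution, and this solution lies in*
$$\Omega_\mu=\Big\{w:\ |w|<C_0,\ \int_Te^q\,d\lambda\le C_0\Big\}.$$
*Every cluster point of $w_\mu(b)$ as $\mu\to0$ solves $(D)$.*

*Proof.* Translate $w$ so that $w^\circ=0$ and $c\ge\sigma$. Since $e^{y-1}\ge y_+^2/2$,
$$\Phi_\mu(w)\ge\frac1{2\mu}\int_T(a^Tw-c)_+^2\,d\lambda.\tag{3.1}$$
Any $w$ whose objective value in (2.1) is at least that of $0$ therefore satisfies
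$$b^Tw+\lambda(T)\ge\frac12\int_T(a^Tw-\|c\|_\infty)_+^2\,d\lambda .$$
Suppose that this holds along a sequence with $|w_i|\to\infty$, $w_i/|w_i|\to d$, and $b_i\to b\in B$. Division by $|w_i|^2$ gives $a^Td\le0$ almost everywhere, and hence on $T$ by (H3). Division by $|w_i|$ gives $b^Td\ge0$. This contradicts (2.2). Maximizers thus exist and are uniformly bounded. They are unique because $\Phi_\mu$ has the positive definite Hessian
$$H=\mu^{-1}\int_Taa^Te^q\,d\lambda .$$
By (2.3),
$$b^Tw_\mu=\int_T\big(c+\mu(1+q)\big)e^q\,d\lambda\ge\sigma\int_Te^q\,d\lambda-\lambda(T),$$
so $w_\mu\in\Omega_\mu$ for a suitable $C_0$.

Now $\Phi_\mu(w_\mu)\le C_0\mu$, so cluster points are feasible by (3.1). For every feasible $w$ we have $b^Tw_\mu\ge b^Tw-\Phi_\mu(w)\ge b^Tw-\mu\lambda(T)$. Hence cluster points are optimal. ∎

The function $v$ is finite and convex on $M$, and each optimal solution is a subgradient of $v$. For almost every $b\in M$, Program $(D)$ therefore has the unique solution $w^*(b)=\nabla v(b)$, and $|w_\mu(b)-w^*(b)|\le\Lambda_\mu(b)$. We write
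$$\operatorname{Err}(\mu)=\int_B|w_\mu(b)-w^*(b)|\,db .$$
By the implicit function theorem, $w_\mu(b)$ is smooth in $(\mu,b)$, with $\nabla v_\mu=w_\mu$ and $D_bw_\mu=H^{-1}$.

**LEMMA 3.2.** *If $a$ and $c$ are Hölder continuous, then $\int_T(1+|q|)^re^q\,d\lambda\le C\ell^r$ for $w\in\Omega_\mu$ and $r=1,2$.*

*Proof.* Let $\alpha$ be the Hölder exponent. Within distance $\mu^{1/\alpha}$ of any $t\in T$, the function $q(\cdot,w)$ varies by at most $C$. Thus $e^{q(t,w)-C}\gamma\mu^{\nu/\alpha}\le C_0$, and $q\le C\ell$. This bounds the integral over $\{q\ge0\}$. On $\{q<0\}$ the integrand is bounded. ∎

Let $E(w)=\int_Tqe^q\,d\lambda$. Let $J_i$ be the determinant with columns $\nabla G_1,\dots,\nabla G_m$, except that the $i$th column is replaced by $\nabla E$.

**LEMMA 3.3.** *We have*
$$\int_B|\partial_\mu w_\mu|\,db\le\sum_{i=1}^m\int_{\Omega_\mu}|J_i|\,dw.\tag{3.2}$$
*For Hölder data, we also have $\int_B|\partial_\mu w_\mu|^2\,db\le C\ell^2/\mu$.*

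*Proof.* Write $\dot w=\partial_\mu w_\mu$. Since $G=\nabla\Phi_\mu$ and $\partial_\mu\Phi_\mu=-E$, differentiation of (2.3) gives
$$H\dot w=\nabla E=\mu^{-1}\int_Ta(1+q)e^q\,d\lambda .$$
By Cramer's rule, $\dot w_i\det H=J_i$. The substitution $b=G(w)$, $db=\det H\,dw$, proves (3.2).

The Cauchy–Schwarz inequality and Lemma 3.2 give
$$\dot w^TH\dot w\le\mu^{-1}\int_T(1+q)^2e^q\,d\lambda\le C\ell^2/\mu .$$
Hence $|\dot w|^2\le C\ell^2\mu^{-1}\operatorname{tr}H^{-1}$, and $\operatorname{tr}H^{-1}=\operatorname{div}_bw_\mu>0$. Cover $B$ by finitely many closed cubes in $M$. The integral of $\operatorname{div}_bw_\mu$ over each cube is bounded, by the divergence theorem and Theorem 3.1 applied to that cube. ∎

To estimate (3.2), we need three published results. *Subanalytic* will mean globally subanalytic, that is, definable in the real field with restricted analytic functions. *Definable* will refer to the larger structure $\mathbb R_{\rm an,exp}$, which also contains the exponential. A *constructible* function is a polynomial in finitely many subanalytic functions and logarithms of positive subanalytic functions. Such functions are definable.

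**(F1)** The structure $\mathbb R_{\rm an,exp}$ is o-minimal; see [7]. In particular, it has definable choice and $C^1$ cell decomposition. In a definable family, the number of isolated points of a set is uniformly bounded, as is the number of intervals of monotonicity and constant sign of a function of one variable.

**(F2)** If $f$ is subanalytic on $X\times\mathbb R^n$ and each $f(x,\cdot)$ is integrable, then $x\mapsto\int f(x,t)\,dt$ is constructible [5], [3, Theorem 1.3].

**(F3)** If $f$ is subanalytic on $X\times\mathbb R$, then $X\times\mathbb R$ has a finite partition into graphs and sets whose nonempty fibers over $X$ are open intervals. On each set of the second kind,
$$f(x,s)=A(x)\,|s-\xi(x)|^r\,u(x,s),$$
where $r\in\mathbb Q$, the point $\xi(x)$ lies outside the fiber, and $|u|$ lies between two positive constants [9], [3, Theorem 2.4].

The next two lemmas show that a constructible function cannot imitate $e^{-s}$ on a long interval.

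**LEMMA 3.4.** *Let $V$ be constructible on $X\times\mathbb R$. There is $K>1$ such that, for every $x$, every bounded interval $I$ of positive length contains a closed interval $I'$ with*
$$|I'|\ge|I|/K,\qquad\sup_{I'}|V(x,\cdot)|\le K\inf_{I'}|V(x,\cdot)|.$$

*Proof.* Suppose first that $V$ is subanalytic. One of the fibers in (F3) meets $I$ in an interval whose length is at least a fixed fraction of $|I|$. On the middle third of this interval, $|s-\xi(x)|$ varies by a factor of at most 2. This proves the claim.

In general, let $\log g_1,\dots,\log g_r$ be the logarithms occurring in $V$. Apply the first case successively to $g_1,\dots,g_r$. We obtain $I_1\subset I$, with $|I_1|\ge|I|/K_1$, on which each $g_i(x,\cdot)$ varies by a factor of at most $K_1$. Here $K_1$ does not depend on $x$ or $I$. Choose $s_0\in I_1$ and put $y_i=\log g_i(x,s_0)$. On $I_1$,
$$\log g_i(x,s)=y_i+\operatorname{Log}\big(g_i(x,s)/g_i(x,s_0)\big),$$
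where $\operatorname{Log}$ equals $\log$ on $[1/K_1,K_1]$ and zero elsewhere. Thus $V$ agrees on $I_1$ with one fixed subanalytic function of $(x,s_0,y,s)$. Apply the first case to this function and $I_1$. ∎

Put $\kappa(u)=1/(1+u^2)$.

**LEMMA 3.5.** *Let $V\ge0$ be constructible on $X\times\mathbb R$. There are $L$ and $C$ with the following property. If $x$ is such that $V(x,s)\le e^{-s}$ for all $s$ and $V(x,s)=0$ for all large $s$, then there are $s_1,\dots,s_L$ with*
$$e^sV(x,s)\le C\sum_{i=1}^L\kappa(s-s_i)\qquad\forall s\in\mathbb R.\tag{3.3}$$

*Proof.* We suppress $x$. By (F1), a uniformly bounded number of points $s_i$ divide $\mathbb R$ into open intervals on which $h(s)=e^{s/2}V(s)$ is either zero, or positive and monotone. The bound is clear at the points $s_i$ and where $h=0$. Any other $s$ lies in an interval with a finite right endpoint $s_i$.

*Case 1: $h$ is nondecreasing on this interval.* For $s<s'<s_i$ we have $e^sV(s)\le e^{s/2}h(s')\le e^{(s-s')/2}$. Letting $s'\to s_i$ gives (3.3).

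*Case 2: $h$ is nonincreasing on this interval.* Lemma 3.4 gives $[\alpha,\beta]\subset(s,s_i)$ with $\beta-\alpha\ge(s_i-s)/K$ and
$$0<e^{(\beta-\alpha)/2}V(\beta)\le V(\alpha)\le KV(\beta).$$
Hence $s_i-s\le2K\log K$. Since $e^sV(s)\le1$, (3.3) follows. ∎

The following lemma is the key estimate. Its constant does not depend on how fast the exponent varies within the family.

**LEMMA 3.6.** *Let $U\subset\mathbb R^m$ be an open ball, and let $\varphi,\psi$ be subanalytic on $X\times T\times U$. Suppose that, for each $x$, both functions are $C^1$ in $w$ and are bounded on $T\times U$ together with their $w$-gradients. Put*
$$f_x(w)=\int_T\varphi\,e^{\psi}\,d\lambda,\qquad\bar f_x(w)=\int_T|\varphi|\,e^{\psi}\,d\lambda .$$
*There is $C$ such that*
$$\int_\Omega|\det(\nabla f_{x_1},\dots,\nabla f_{x_m})|\,dw\le CA_1\cdots A_m\tag{3.4}$$
*for all $x_1,\dots,x_m\in X$, all $A_1,\dots,A_m>0$, and every measurable $\Omega\subset U$ on which $\bar f_{x_l}\le A_l$ for $l=1,\dots,m$.*

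*Proof.* Replacing $\varphi$ by $\varphi/A$, with $A>0$ as a further parameter, we may assume that all $A_l=1$. By (F2), the functions
$$W(x,w,s)=\frac12\int_T\varphi\,(\psi-s)_+^2\,d\lambda,\qquad V(x,w,s)=\frac12\int_T|\varphi|\,(\psi-s)_+^2\,d\lambda$$
are constructible. They vanish for large $s$, and
$$f_x(w)=\int_{\mathbb R}e^sW\,ds,\qquad e^s|W|\le e^sV\le\bar f_x(w).$$

*A representation of $f_x$.* Let $Y$ be the definable set of pairs $(x,w)$ such that $V(x,w,s)\le e^{-s}$ for all $s$. By Lemma 3.5 and definable choice, there are definable functions $s_i=s_i(x,w)$ on $Y$ for which (3.3) holds. On $Y\times\mathbb R$ define
$$F(x,w,u)=\sum_{i=1}^L\frac{e^{s_i+u}\,W(x,w,s_i+u)}{\sum_{j=1}^L\kappa(s_i+u-s_j)}.$$
This function is definable, and $|F|\le C_1$ for a constant $C_1$. Inserting the partition of unity $\kappa(s-s_i)/\sum_j\kappa(s-s_j)$ into $\int e^sW\,ds$ gives
$$f_x(w)=\int_{\mathbb R}\kappa(u)F(x,w,u)\,du,\qquad(x,w)\in Y.\tag{3.5}$$

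*Differentiation.* Fix $x_1,\dots,x_m$. The definable set
$$Y'=\{w:(x_l,w)\in Y\text{ for all }l\}$$
contains $\Omega$. By cell decomposition, $Y'$ has an open subset $O$, with $Y'\setminus O$ of measure zero, on which all $s_i(x_l,\cdot)$ are $C^1$.

The function $W(x_l,\cdot,\cdot)$ is $C^1$, and it is $O(1+s^2)$ together with its first derivatives. Consequently, locally uniformly for $w\in O$, both $F(x_l,w,u)$ and its $w$-gradient vanish for large $u$ and are $O(u^4e^u)$ as $u\to-\infty$. We may therefore differentiate (3.5) under the integral sign. For $u\in\mathbb R^m$ put $F^u(w)=(F(x_l,w,u_l))_{l=1}^m$. Multilinearity gives, on $O$,
$$\det(\nabla f_{x_1},\dots,\nabla f_{x_m})=\int_{\mathbb R^m}\det DF^u(w)\prod_{l=1}^m\kappa(u_l)\,du.\tag{3.6}$$

*Counting.* A point $w\in O$ with $F^u(w)=y$ and $\det DF^u(w)\ne0$ is isolated in $\{w\in Y':F^u(w)=y\}$. These sets form a definable family with parameters $x_1,\dots,x_m,u,y$. By (F1), each has at most $N_0$ isolated points, where $N_0$ is independent of the parameters. The area formula gives
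$$\int_O|\det DF^u|\,dw\le N_0(2C_1)^m.$$
By (3.6), the bound (3.4) holds with $C=N_0(2\pi C_1)^m$. ∎

We can now prove the main result.

**THEOREM 3.7.** *Assume* (H1)–(H3), *and let $B\subset M$ be compact. Put*

(a) *$\theta=1/2$ if $a,c$ are Hölder continuous;*

(b) *$\theta=\max\{1/2,\,1-mn/k\}$ if $a,c$ are $C^k$;*

(c) *$\theta=1$ if $a,c$ are analytic near $T$ or, more generally, Hölder continuous and subanalytic.*

*Then, for $0<\mu\le1$,*
$$\int_B|\partial_\mu w_\mu|\,db\le C\mu^{\theta-1}\ell,\qquad\operatorname{Err}(\mu)\le\int_B\Lambda_\mu(b)\,db\le C\mu^\theta\ell.\tag{3.7}$$
*In case* (b), *for fixed $T,a,B,w^\circ,\sigma$, one constant serves for all $c$ that satisfy* (H1) *and lie in a given bounded subset of $C^k$.*

*Proof.* The second estimate follows from the first by integration in $\mu$, so we prove the first. Let $U=\{w:|w|<C_0\}$.

*Case* (a). Use Lemma 3.3 and the Cauchy–Schwarz inequality.

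*Case* (c). Apply Lemma 3.6 with $\psi=q$, $\varphi\in\{a_1,\dots,a_m,q\}$, and $\mu$ as a parameter. On $\Omega_\mu$, we may take $A=C$ for each $G_l$, and $A=C\ell$ for $E$ by Lemma 3.2. Hence $\int_{\Omega_\mu}|J_i|\,dw\le C\ell$, and (3.2) applies.

*Case* (b). In view of (a), we may assume that $k>mn$. For $j\ge0$, there are at most $C2^{jn}$ half-open dyadic cubes of side $2^{-j}$ that meet $T$. On each, replace $a$ and $c$ by their Taylor polynomials of degree $k-1$ at a corner. The resulting piecewise polynomials satisfy
$$|a^j-a|+|c^j-c|\le C2^{-jk}\quad\text{on }T.$$
Define $q^j,G^j,E^j,J_i^j$ from $a^j,c^j$ as before. The set $\Omega_\mu$ continues to refer to the original data. For fixed $\mu$, we have $J_i^j\to J_i$ uniformly on $U$.

Put $\varepsilon_j=2^{-jk}/\mu$, and let $j_0$ be the least $j\ge0$ with $\varepsilon_j\le1$. For $j\ge j_0$ we have $|q^j-q|\le C\varepsilon_j\le C$ on $T\times U$. Therefore, on $\Omega_\mu$,
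$$\int_Te^{q^j}d\lambda\le C,\qquad\int_T(1+|q^j|)e^{q^j}d\lambda\le C\ell.\tag{3.8}$$
With $\Delta=q^{j+1}-q^j$, we also have
$$G^{j+1}-G^j=\int_T(a^{j+1}e^\Delta-a^j)e^{q^j}d\lambda,\qquad E^{j+1}-E^j=\int_T(q^{j+1}e^\Delta-q^j)e^{q^j}d\lambda.\tag{3.9}$$
The two factors in parentheses are bounded in modulus by $C\varepsilon_j$ and $C\varepsilon_j(1+|q^j|)$, respectively.

Split $G^j$, $E^j$, and the differences (3.9) over the cubes of side $2^{-j-1}$. Every resulting scalar term has the form
$$\int_T\mathbf 1_Q\,(P_1e^{P_2}-P_3)\,e^{P_4}\,d\lambda,$$
where $Q$ is a cube, the $P_r$ are polynomials in $(t,w)$ of degree at most $k$, and $|P_2|\le C$ on $(Q\cap T)\times U$. Take the cube and all the coefficients as parameters, subject to this bound. The exponential is subanalytic on $[-C,C]$. All these terms therefore belong to a single family to which Lemma 3.6 applies, and this family does not depend on $j$ or $\mu$.

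By multilinearity, $J_i^{j_0}$ is a sum of at most $C2^{j_0mn}$ determinants of such terms. Lemma 3.6 and (3.8) give
$$\int_{\Omega_\mu}|J_i^{j_0}|\,dw\le C\ell\,2^{j_0mn}.$$
Changing one column at a time, we write $J_i^{j+1}-J_i^j$ as a sum of $m$ determinants. In each of them, one column is the gradient of a difference from (3.9). The same expansion then gives
$$\int_{\Omega_\mu}|J_i^{j+1}-J_i^j|\,dw\le C\ell\,\varepsilon_j2^{jmn}.$$
Since $k>mn$, these bounds form a convergent geometric series. As $\varepsilon_{j_0}\le1$ and $2^{j_0}\le2\mu^{-1/k}$,
$$\int_{\Omega_\mu}|J_i|\,dw\le C\ell\,2^{j_0mn}\le C\ell\,\mu^{-mn/k}.$$
Now apply (3.2). The function $c$ entered the constants only through (H1) and its $C^k$ norm on a fixed bounded neighborhood of $T$, which proves the uniformity. ∎

**COROLLARY 3.8.** *In each case of Theorem* 3.7, *for almost every $b\in M$, the path $\{w_\mu(b):0<\mu\le1\}$ has finite length and*
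$$|w_\mu(b)-w^*(b)|=o(\mu^\theta\ell^{2+\varepsilon})\qquad\forall\varepsilon>0.$$
*If $a,c$ are $C^\infty$, then for almost every $b\in M$ the error is $O(\mu^{1-\varepsilon})$ for all $\varepsilon>0$.*

*Proof.* By (3.7), the series $\sum_{j\ge1}2^{j\theta}j^{-2-\varepsilon}\Lambda_{2^{-j}}(b)$ is integrable on $B$. Its terms thus tend to zero almost everywhere. Monotonicity of $\Lambda_\mu$ in $\mu$ covers the intermediate values of $\mu$. Finally, take countably many $B$, $\varepsilon$, and $k$. ∎

## 4. Lower bounds on the rate

We turn to issue (iii). For analytic data, the order in Theorem 3.7 is attained by a large class of programs.

**THEOREM 4.1.** *Assume* (H1)–(H3). *Let $a,c$ be analytic on a connected neighborhood of $T$, with $c$ not a linear combination of the $a_j$. If $B$ has positive measure, then $\operatorname{Err}(\mu)$ lies between two positive multiples of $\mu\ell$ for all small $\mu$.*

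*Proof.* Let $b\in M\setminus\{0\}$ have the solution $w^*$. The slack $g=c-a^Tw^*$ is analytic, not identically zero, and nonnegative on $T$. By the Weierstrass preparation theorem, $g^{-\eta}$ is integrable on $T$ for some $\eta>0$. Since $e^{-g/\mu}\le C\mu^\eta g^{-\eta}$, equation (2.3) gives
$$|b|\le C_b\,\mu^\eta\exp\big(\|a\|_\infty|w_\mu-w^*|/\mu\big).$$
Hence $\liminf_{\mu\to0}|w_\mu-w^*|/(\mu\ell)>0$. Fatou's lemma gives the lower bound, and Theorem 3.7(c) gives the upper bound. ∎

For finite smoothness, let $\theta^*(m,n,k)$ be the supremum of the exponents $\theta$ such that $\operatorname{Err}(\mu)=O(\mu^\theta)$ holds for all $C^k$ programs satisfying (H1)–(H3) and all compact $B\subset M$, with the uniformity in $c$ stated in Theorem 3.7.

**THEOREM 4.2.** *Let $m\ge2$ and $p=\lfloor m/2\rfloor$. Then $\theta^*=1/2$ for $k\le2$. For every $k$,*
$$\frac1{11}\min\Big\{1,\frac{mn}k\Big\}\le\frac{pn}{k+4(p+1)n}\le1-\theta^*\le\min\Big\{\frac12,\frac{mn}k\Big\}.\tag{4.1}$$

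*Proof.* The last inequality follows from Theorem 3.7. The first follows from $4(p+1)\le8p$ and $p\ge m/3$.

A variable $w'$ can be added to any example by attaching to $T$ a disjoint cube with the constraint $w'\le0$ and replacing $B$ by $B\times[1,2]$. The programs decouple, so the error does not decrease. It thus suffices to take $m=2$ for the claim about $k\le2$, and $m=2p$ for the middle inequality.

***The case $k\le2$.*** Let $T=[-2,2]\times[0,1]^{n-1}$, $\tau=t_1$, $w=(u,z)$, and
$$a=(1,\tau)^T,\qquad c=\frac{\tau^2}2+\frac{\cos N\tau}{2N^2},\qquad\mu=\frac K{N^2}.$$
Take $B=\{(\beta,\beta y):1\le\beta\le2,\ |y|\le1/2\}$. For $N\ge1$, the functions $c$ are convex, bounded in $C^2$, and satisfy (H1) with $w^\circ=(-2,0)$ and $\sigma=1$. The solution of $(D)$ is the tangent to $c$ at $y$, so
$$z^*=y-\frac{\sin Ny}{2N}.$$

Let $\langle\cdot\rangle$ denote the mean for the probability density proportional to $e^{(z\tau-c)/\mu}$ on $[-2,2]$. By (2.3), $z_\mu$ is determined by $\langle\tau\rangle=y$.

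For $|z|\le1$, this density is within a factor $e^{\pm1/K}$ of the normal density with mean $z$ and variance $\mu$, conditioned on $[-2,2]$. Thus
$$|\langle\sin N\tau\rangle|\le e^{-K/2}+O(1/K)+o(1)\le1/8$$
for a large fixed $K$ and all large $N$. Integration by parts gives $\langle c'\rangle=z$ up to an exponentially small boundary term. Hence $|\langle\tau\rangle-z|\le1/(8N)$ for $|z|\le1$.

Since $\langle\tau\rangle$ increases with $z$, it follows that $|z_\mu|\le1$ and $|z_\mu-y|\le1/(8N)$. Therefore $|z_\mu-z^*|\ge(|\sin Ny|-1/4)/(2N)$. Integration over $B$ gives $\operatorname{Err}(\mu)\ge\sqrt\mu/C$.

***The middle inequality.*** We embed in $(D)$ a finite program whose optimal basis changes very often as $b$ moves. Its nested structure follows the idea of deformed products [1].

*Step 1. The program.* Let $w=(u_j,z_j)_{j=1}^p$, $b=(\beta_j,\zeta_j)_{j=1}^p$, and $z_{p+1}=0$. Let $T$ consist of $2p$ disjoint translates $T_{j,\pm}$ of $[-2,2]^n$. In local coordinates on $T_{j,\pm}$, set
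$$a(t)^Tw=u_j+t_1z_j\pm z_{j+1}/4 .$$
Let $B=\{b:1\le\beta_j\le2,\ |\zeta_j|\le1/4\}$. For a large integer $R$, put
$$N=R^n,\qquad\rho_1=R^{-k}N^{-2p-2},\qquad\rho_{j+1}=\frac{\rho_j}{3N^2},\qquad\mu=R^{-k}N^{-4p-4}.$$
Then
$$\rho_1^2R^k=\mu,\qquad\rho_j/N^2\ge3^{1-p}\mu N^2\quad(1\le j\le p).\tag{4.2}$$

For integers $|i|\le N$, let $t^i$ have first coordinate $s_i=i/N$. Its other coordinates are the $n-1$ base-$R$ digits of $i\bmod R^{n-1}$, each divided by $R$. These points are at least $1/R$ apart. For each $j$, place a copy of $t^i$ in $T_{j,+}$ if $i$ is even and in $T_{j,-}$ if $i$ is odd. Let $D_{ji}$ be the ball of radius $1/(4R)$ around this copy.

Fix a smooth function $0\le\chi\le1$ that equals 1 on $\{|y|\le1/4\}$ and has support in $\{|y|<1/3\}$. Within distance $1/(3R)$ of the center of $D_{ji}$, define
$$c(t)=R^{-k}+\chi\big(R(t-t^i)\big)\big(\rho_js_i^2+R^{2-k}|t-t^i|^2-R^{-k}\big).$$
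Put $c=R^{-k}$ elsewhere. These functions are nonnegative and bounded in $C^k$. They satisfy (H1) with $u_j^\circ=-1$, $z_j^\circ=0$, and $\sigma=1$. Outside the balls $D_{ji}$ we have $c\ge R^{-k}/16$. On $D_{ji}$,
$$a(t)^Tw-c(t)=-g_{ji}(w)+(t_1-s_i)z_j-R^{2-k}|t-t^i|^2,\tag{4.3}$$
where
$$g_{ji}(w)=\rho_js_i^2-u_j-s_iz_j-(-1)^iz_{j+1}/4 .$$

*Step 2. A basis for each $b$.* Given $b\in B$, define weights $y_{ji}\ge0$ successively for $j=1,\dots,p$, starting from $y_{0i}=0$. Put
$$\tau_j=\frac1{\beta_j}\Big(\zeta_j-\frac14\sum_i(-1)^iy_{j-1,i}\Big),\qquad N\tau_j=i_j+\omega_j,\quad i_j\in\mathbb Z,\quad0\le\omega_j<1.\tag{4.4}$$
Set $y_{j,i_j}=\beta_j(1-\omega_j)$, $y_{j,i_j+1}=\beta_j\omega_j$, and $y_{ji}=0$ otherwise. We call the $2p$ pairs $(j,i_j)$ and $(j,i_j+1)$ *basic*.

We have $|\tau_j|\le3/4$, and these weights express $b$ as a nonnegative combination of the values of $a$ at the centers. The construction also works in a neighborhood of $B$, so $B\subset M$. With $S(b)=\sum\rho_js_i^2y_{ji}$,
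$$b^Tw=S(b)-\sum_{j,i}y_{ji}\,g_{ji}(w)\qquad\forall w.\tag{4.5}$$

Suppose that the basic values $g_{ji}(w)$ are prescribed and are $O(\mu\log N)$. We claim that they determine a point $w$ such that, for large $R$,
$$|w|\le C\rho_1,\qquad g_{ji}(w)\ge\mu N^2/C\quad\text{for all nonbasic }(j,i).\tag{4.6}$$
Solve for $(u_j,z_j)$ in the order $j=p,\dots,1$. Subtracting the two basic equations gives
$$z_j=\rho_j(s_{i_j}+s_{i_j+1})\pm Nz_{j+1}/2+O(N\mu\log N).$$
By (4.2) and induction, $|z_{j+1}|\le\rho_j/N^2$ and $|z_j|\le3\rho_j$. The bound on $u_j$ follows. The second differences of $i\mapsto g_{ji}(w)$ are
$$2\rho_j/N^2\pm z_{j+1}\ge\rho_j/N^2\ge3^{1-p}\mu N^2.$$
Two adjacent values of this sequence are $O(\mu\log N)$, so all the others satisfy (4.6).

*Step 3. The two optimal values.* Assume that all $\omega_j\in[1/4,1/2]$. The error terms below are uniform over such $b$ as $R\to\infty$.

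By (4.5), $v(b)\le S(b)$. Conversely, prescribe the basic values to be zero. By (4.2), (4.3), and (4.6), the resulting $w$ satisfies $a^Tw-c\le z_j^2R^{k-2}/4=o(\mu)$ on $D_{ji}$, and $a^Tw-c<0$ outside the balls. Decreasing each $u_j$ by $o(\mu)$ makes $w$ feasible. Hence $v(b)=S(b)+o(\mu)$.

Next let
$$Z=\int_{|t|\le1/(4R)}\exp(-R^{2-k}|t|^2/\mu-1)\,dt .$$
Since $R^{-k}/\mu\to\infty$, this is $1+o(1)$ times the integral over $\mathbb R^n$. In particular, $|\log Z|=O(\log N)$. By (4.3) and the symmetry of the ball, $\int_{D_{ji}}e^q\,d\lambda\ge Ze^{-g_{ji}/\mu}$ for every $w$. Thus (4.5) gives
$$b^Tw-\Phi_\mu(w)\le S(b)-\sum_{\rm basic}\big(y_{ji}g_{ji}+\mu Ze^{-g_{ji}/\mu}\big)\le S(b)+\mu\sum_{\rm basic}y_{ji}\Big(\log\frac{y_{ji}}Z-1\Big).\tag{4.7}$$

Now prescribe the basic values $g_{ji}=-\mu\log(y_{ji}/Z)$, which makes the second inequality an equality. Completing the square in (4.3) and using $z_j^2R^{k-2}=o(\mu)$, we get
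$$\int_{D_{ji}}e^q\,d\lambda\le(1+o(1))Ze^{-g_{ji}/\mu}.$$
By (4.6), the nonbasic balls contribute at most $CNe^{-N^2/C}$ to $\int_Te^q\,d\lambda$. The complement of the balls contributes at most $Ce^{-R^{-k}/(32\mu)}$. The bound (4.7) is therefore attained up to $o(\mu)$. With $h(\omega)=\omega\log\omega+(1-\omega)\log(1-\omega)$, we conclude that
$$\frac{v_\mu(b)-v(b)}\mu=\sum_{j=1}^p\beta_jh(\omega_j)+\sum_{j=1}^p\beta_j\Big(\log\frac{\beta_j}Z-1\Big)+o(1).\tag{4.8}$$

*Step 4. Oscillation.* Fix all coordinates of $b$ except $\zeta_1$. As $\zeta_1$ runs through $[-1/4,1/4]$, the number $\tau_1$ runs through an interval of length at least $1/4$. There are thus at least $N/C$ disjoint subintervals on which $i_1$ is constant and $\omega_1$ runs through $[1/4,1/2]$.

While $i_j$ is constant, (4.4) shows that $\tau_{j+1}$ is an affine function of $\omega_j$ with slope of modulus $\beta_j/(2\beta_{j+1})\ge1/4$. We may therefore repeat the subdivision for $j=2,\dots,p$. This yields at least $N^p/C$ disjoint intervals of $\zeta_1$. On each of them, all $\omega_j$ lie in $[1/4,1/2]$, the number $\omega_p$ runs through this whole range, and the other $\omega_j$ vary by $O(1/N)$.

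By (4.8), $v_\mu-v$ changes by at least $\mu/C$ across each such interval. This function is locally Lipschitz, with gradient $w_\mu-w^*$ almost everywhere. Fubini's theorem gives
$$\operatorname{Err}(\mu)\ge\frac{\mu N^p}C=\frac1C\,\mu^{1-pn/(k+4(p+1)n)}.$$
Letting $R\to\infty$ proves the middle inequality of (4.1). ∎

## 5. Examples

Both examples have polynomial data. Let $d\ge1$ be an integer.

**5.1. Exceptional objectives.** Let $T=([-1,1]\times[0,1])\cup([0,1]\times[1,2])$ and
$$a=(1,t_1^{2d-1})^T,\qquad c=t_1^{2d},\qquad b=(1,0)^T.$$
Assumptions (H1)–(H3) hold, $b\in M$, and the unique solution of $(D)$ is $(u,z)=(0,0)$. Put $t_1=\mu^{1/(2d)}\tau$ and $z_\mu=\mu^{1/(2d)}\xi_\mu$. The second equation of (2.3) becomes
$$\int_{|\tau|\le\mu^{-1/(2d)}}(1+\mathbf 1_{\tau>0})\,\tau^{2d-1}\exp(\xi_\mu\tau^{2d-1}-\tau^{2d})\,d\tau=0.$$
If $\xi_\mu\to0$ along a sequence $\mu\to0$, dominated convergence would give $\int_0^\infty\tau^{2d-1}e^{-\tau^{2d}}d\tau=0$, which is false. Hence $|w_\mu-w^*|\ge\mu^{1/(2d)}/C$ for small $\mu$. No fixed positive exponent is therefore valid for all polynomial programs and all objectives, even when the solution is unique.

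**5.2. Failure of strict feasibility.** Let $m=1$, $T=[-1,1]$, $a=t^{2d-1}$, and $c=t^{2d}$. Then $M=\mathbb R$ and the feasible set is $\{0\}$. Program $(D_\mu)$ is still solvable, since the existence argument in Theorem 3.1 does not use $\sigma>0$. The same substitution shows that $G(w)=O(\mu)$ for $|w|\le\mu^{1/(2d)}$. Hence $|w_\mu(b)|>\mu^{1/(2d)}$ for all $b\in[1,2]$ and small $\mu$. Assumption (H1) thus cannot be replaced by feasibility.

## 6. Concluding remarks

1. Under (H1)–(H3), the cluster point theorem of [8] has been strengthened to an error estimate. For almost every objective in $M$, the error is $O(\mu^{1-\varepsilon})$ for all $\varepsilon>0$ when the data are $C^\infty$.

2. For the analytic programs of Theorem 4.1, the mean error has the exact order $\mu\log(1/\mu)$.

3. For $m\ge2$ and finite $k\ge3$, Theorem 4.2 determines $1-\theta^*$ only up to an absolute factor. Its exact value remains open. The lower bounds of that theorem concern uniform estimates, since the functions $c$ used there vary with $\mu$.

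4. The results do not give a rate for a prescribed objective. Section 5.1 shows that such a statement needs further hypotheses.
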